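\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Fu}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Contraction Outside a Non-Invariant Funnel: Sharp Inflation Bounds for Periodic Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies periodic differential inclusions for which the contraction inequality is known only outside a funnel, and the funnel need not be invariant. The dimension is at least two, and the inclusion is generated by a family of Lipschitz vector fields. Outside the funnel, each field contracts at rate $\lambda$ and has its Jacobian bounded by $\kappa\lambda$. First, we show that at most one periodic pattern can avoid a suitably inflated funnel, whatever the dynamics inside. For ball-shaped funnels in the Euclidean metric, the least inflation factor is $\sqrt\kappa+O(1)$, whereas the usual integration along segments gives order $\kappa$. Next, we determine this factor for every norm, up to constants depending on the norm and the dimension, in terms of the excess length of a detour. Its order is $\kappa^{1/\min(p,2)}$ for $\ell^p$ with $p<\infty$, it is $\kappa$ for polyhedral norms, and it is never below $\sqrt\kappa$. The lower bounds come from explicit bistable systems. Finally, we extend the square-root upper bound to smooth state-dependent Finsler structures on compact sets, under an additional bound on the field, and derive an asymptotically sharp ultimate bound for odd tracking dynamics.
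\end{abstract}

\section{Introduction}
A walking robot, a driven circuit or an entrained biological clock is expected to settle into the same rhythm from many initial conditions. Contraction analysis certifies this behavior by a pointwise inequality. If infinitesimal displacements shrink in a norm or in a Finsler structure, then trajectories approach each other \cite{Lohmiller,Forni,Davydov}, and a periodic system has a unique periodic response \cite{Russo}.

To pass from infinitesimal to finite displacements, one integrates the inequality along a path joining two trajectories. The inequality is therefore imposed on a convex region, or on a forward invariant region containing suitable paths \cite{Russo,Simpson}. Known relaxations allow small transients \cite{Margaliot}, and ordinary Lyapunov functions may be allowed to increase on a small set \cite{Liu}.

For periodic differential inclusions written in a phase coordinate, Qian and Fang \cite{Qian} proposed to require the Finsler--Lyapunov inequality only outside a funnel. Their Lemma~6, on which their set-valued contraction theorem rests, assumes in addition that the funnel is strongly forward invariant. A natural choice of funnel is the zone where the model is poorly known, because of friction or contact for instance, and such a zone has no reason to be invariant. We ask how much survives when invariance is removed. Stable periodic patterns can then coexist outside the funnel. The question is by what factor the funnel must be inflated before at most one pattern avoids it.

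The available estimate is linear in the condition number. Suppose that a field contracts at rate $\lambda$ outside a ball of radius $R$, and that its Jacobian is bounded by $\Lambda=\kappa\lambda$ everywhere. A segment meets the ball in a length of at most $2R$, so integration along segments gives contraction beyond a radius of order $\kappa R$. This is how Monmarch\'e \cite[Sec.~2.2.1]{Monmarche} passes from the Jacobian condition to a two-point condition. His estimate even allows one of the two points to be arbitrary. We are not aware of a better bound when both points are far from the ball, and in dimension one there is none.

Related questions have been studied qualitatively. Yan \cite{Yan} showed that local convexity need not imply convexity on a nonconvex domain, although sets of codimension two can be removed. Local and global monotonicity are compared in \cite{Khanh}, and sets that are removable for the intrinsic metric are studied in \cite{Kalmykov}. For gradient fields, Ma \emph{et al.} \cite{Ma} convexify the potential by a perturbation of size $O(\Lambda R^2)$, but they assume the nonlocal form of convexity outside the ball from the start.

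Our method is to go around the funnel on two opposite sides at once. The first-order errors of the two detours cancel, and the remaining error is proportional to their excess length. In the Euclidean case this is a virtual work identity for a framework of cables and struts, a classical device in structural mechanics \cite{Michell,Roth}. For a general norm, the excess length is measured by a variant of the modulus of smoothness \cite{Lindenstrauss}, of the sup--inf kind considered by Milman \cite{Milman}.

The contributions are as follows. They concern dimension $n\ge2$ and inclusions in which every generating field satisfies the two bounds outside the funnel. No bound inside the funnel enters the estimates.
\begin{enumerate}
\item In the Euclidean metric, two points contract as soon as the product of their distances to the funnel exceeds approximately $\kappa R^2$, provided both distances are large compared with $R$. The constant is asymptotically sharp. For an ellipsoidal funnel, $R$ is the second-smallest semi-axis (Theorems~\ref{th:product} and~\ref{th:sharp}).
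\item For ball-shaped funnels and every norm, the critical inflation is determined up to constants depending on the norm and on $n$. No norm achieves a smaller order than $\sqrt\kappa$, and the linear order is necessary exactly when the unit ball has a vertex (Theorem~\ref{th:norm} and Corollary~\ref{co:orders}).
\item For ball-shaped funnels and smooth state-dependent Finsler structures, inflation by $O(\sqrt\kappa)$ suffices on a compact set on which the field is also bounded by $\Lambda$ (Theorem~\ref{th:finsler}).
\end{enumerate}

Section~II sets up the problem and treats the Euclidean metric. Section~III deals with arbitrary norms, and Section~IV with state-dependent structures. Section~V gives an application to tracking, and Section~VI concludes.

\section{Exterior Contraction in the Euclidean Metric}
Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its operator norm, $\B$ for the closed unit ball and $d_H$ for the Hausdorff metric. Consider the phase-based system
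\begin{equation}\label{eq:sys}
\frac{dx}{d\phi}\in X(\phi,x):=\{f(\phi,x,u): u\in U\},\qquad x\in\R^n.
\end{equation}
Here $U$ is a compact metric space, and $f$ is continuous, $2\pi$-periodic in $\phi$, and Lipschitz in $x$ uniformly in $(\phi,u)$. The value of this global Lipschitz constant plays no role. By Filippov's selection lemma \cite{Aubin}, each trajectory is generated by a measurable \emph{selection} $u(\cdot)$.

A \emph{funnel} is a $2\pi$-periodic family of nonempty compact sets $\Fu(\phi)$. Neither invariance nor continuity in $\phi$ is required. Let $N$ be a norm and $\partial N$ its subdifferential.

\begin{Assumption}\label{as:main}
There are constants $\Lambda\ge\lambda>0$ such that, for all $(\phi,u)$ and almost all $x\notin\Fu(\phi)$,
\begin{equation}\label{eq:as}
\|D_xf\|\le\Lambda,\qquad \ip{j}{D_xf\,v}\le-\lambda N(v)\quad\text{for all }v\ne0,\ j\in\partial N(v).
\end{equation}
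We put $\kappa=\Lambda/\lambda$.
\end{Assumption}

The second inequality says that the logarithmic norm of $D_xf$ is at most $-\lambda$. It corresponds to the exponential case of the hypothesis of \cite[Lemma~6]{Qian}, with $V(x,\delta x)=N(\delta x)$.

\begin{Definition}[Patterns and clearance]
For a nonempty compact set $S$, let $\mathcal R_\phi(S)$ be the closure of the set reached at phase $\phi\ge0$ from $S$ at phase $0$. As in \cite{Qian}, we call $\phi\mapsto\mathcal R_\phi(S)$ an \emph{Rf-solution}. It is a \emph{periodic pattern} if $\mathcal R_{2\pi}(S)=S$. A trajectory or an Rf-solution has \emph{clearance} $d$ on an interval if, at every phase $\phi$ of the interval, all its points are at Euclidean distance at least $d$ from $\Fu(\phi)$. The interval is $[0,\infty)$ unless specified.
\end{Definition}

\begin{Definition}[Incremental stability with clearance]
System \eqref{eq:sys} is \emph{$\delta$-ES with clearance $d$} if there are $C,\alpha>0$ such that
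\[
|x(\phi_1)-y(\phi_1)|\le Ce^{-\alpha(\phi_1-\phi_0)}|x(\phi_0)-y(\phi_0)|
\]
whenever $x$ and $y$ are trajectories with the same selection and with clearance $d$ on $[\phi_0,\phi_1]$.
\end{Definition}

\begin{Definition}[Critical inflation]
Consider all systems satisfying Assumption~\ref{as:main} with given $N$ and $\kappa$, whose funnel sections are Euclidean balls of a common radius $R>0$. The \emph{critical inflation} $\theta_N(\kappa)$ is the infimum of the $\theta>0$ such that none of these systems has two different periodic patterns with clearance $\theta R$.
\end{Definition}

\begin{Lemma}[From pairs to patterns]\label{le:pattern}
Let \eqref{eq:sys} be $\delta$-ES with clearance $d$. Then at most one periodic pattern has clearance $d$. Moreover, every Rf-solution either converges exponentially in $d_H$ to such a pattern, or comes closer than $d$ to the funnel at arbitrarily large phases.
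\end{Lemma}

\begin{IEEEproof}
Suppose that the Rf-solutions from $S$ and $S'$ have clearance $d$. Match a trajectory from either set with the trajectory that has the same selection and starts at a nearest point of the other set. This gives
\begin{equation}\label{eq:haus}
d_H(\mathcal R_\phi(S),\mathcal R_\phi(S'))\le Ce^{-\alpha\phi}d_H(S,S'),
\end{equation}
and uniqueness follows.

If an Rf-solution has clearance $d$ from some phase on, we restart it at a multiple of $2\pi$ and may assume that it has clearance $d$ throughout. By periodicity and \eqref{eq:haus} with $S'=\mathcal R_{2\pi}(S)$, the sets $\mathcal R_{2\pi k}(S)$ form a Cauchy sequence. Let $P$ be its limit. Each $\mathcal R_\phi$ is continuous in $d_H$ by Gronwall's inequality, so $\mathcal R_\phi(P)=\lim_k\mathcal R_{\phi+2\pi k}(S)$. Thus $P$ generates a periodic pattern with clearance $d$, and \eqref{eq:haus} gives the convergence.
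\end{IEEEproof}

The remaining estimates are proved for fixed $(\phi,u)$, and we then write $f(x)$ and $\Fu$.

\begin{Lemma}[Segments]\label{le:seg}
Under Assumption~\ref{as:main}, if the segment $[x,y]$ misses $\Fu$ and $j\in\partial N(y-x)$, then
\begin{equation}\label{eq:seg}
\ip{j}{f(y)-f(x)}\le-\lambda N(y-x),\qquad |f(y)-f(x)|\le\Lambda|y-x|.
\end{equation}
If $\Fu$ is a ball, the first bound in \eqref{eq:as} alone implies
\begin{equation}\label{eq:lip}
|f(y)-f(x)|\le\tfrac{\pi}{2}\Lambda|y-x|\qquad\text{for all }x,y\notin\Fu.
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The conditions \eqref{eq:as} are convex in the Jacobian, so fine mollifications of $f$ satisfy them everywhere on the segment. Integrating and passing to the limit gives \eqref{eq:seg}. For \eqref{eq:lip}, take a slightly larger concentric ball containing neither $x$ nor $y$. Replace the chord that it cuts from $[x,y]$, if any, by a shortest arc on its boundary. The arc is at most $\pi/2$ times as long as the chord.
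\end{IEEEproof}

The Euclidean estimate needs the funnel to be thin in only two directions. Define its \emph{second width} by
\[
\mathrm w_2(\Fu)=\max_{|e|=1}\ \min_{\nu\perp e,\ |\nu|=1}\ \max_{z,z'\in\Fu}\ip{\nu}{z-z'}.
\]
For an ellipsoid with semi-axes $r_1\le r_2\le\dots\le r_n$, the Courant--Fischer formula gives $\mathrm w_2=2r_2$.

\begin{Theorem}[Product law]\label{th:product}
Let Assumption~\ref{as:main} hold with $N=|\cdot|$, and let $\mathrm w_2(\Fu(\phi))\le2R$ for all $\phi$. If $x$ and $y$ are at distances $d_x,d_y>2R$ from $\Fu(\phi)$, then for every $u$
\begin{equation}\label{eq:product}
\ip{f(y)-f(x)}{y-x}\le-\lambda\left(1-\frac{(\kappa-1)R^2}{\sqrt{(d_x^2-4R^2)(d_y^2-4R^2)}}\right)|y-x|^2.
\end{equation}
In particular, \eqref{eq:sys} is $\delta$-ES with every clearance $d>\sqrt{\kappa+3}\,R$.
\end{Theorem}

\begin{IEEEproof}
Put $g(x)=f(x)+\lambda x$ and $E(z,z')=\ip{g(z')-g(z)}{z'-z}$. By Lemma~\ref{le:seg},
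\begin{equation}\label{eq:E}
-(\Lambda-\lambda)|z'-z|^2\le E(z,z')\le0\qquad\text{if }[z,z']\text{ misses }\Fu.
\end{equation}
We may therefore assume that $[x,y]$ meets $\Fu$. Write $y-x=Le$ with $|e|=1$, so that $L\ge d_x+d_y$. We build a hexagon with two cross bars outside $\Fu$, and then combine \eqref{eq:E} over its eight bars.

\emph{\textbf{Step 1:}} Fix $H$ with $2R<H<\min(d_x,d_y)$. There are a unit vector $\nu\perp e$ and numbers $h_\pm$ with $h_++h_-=H$ such that $\Fu$ lies in the open slab $-h_-<\ip{\nu}{z-x}<h_+$. Both numbers are positive, since $[x,y]$ meets $\Fu$. Set
\[
\ell_x=\sqrt{d_x^2-H^2},\quad \ell_y=\sqrt{d_y^2-H^2},\quad \ell_0=L-\ell_x-\ell_y>0,
\]
\[
A_\pm=x+\ell_xe\pm h_\pm\nu,\qquad B_\pm=y-\ell_ye\pm h_\pm\nu.
\]
As $|A_\pm-x|<d_x$, the triangle $xA_+A_-$ misses $\Fu$. The same holds for $yB_+B_-$. The segments $[A_\pm,B_\pm]$ lie on the boundary of the slab and also miss $\Fu$.

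\emph{\textbf{Step 2:}} We have the identity
\begin{equation}\label{eq:truss}
\sum_\pm\frac{h_\mp}{H}\left[\frac{E(x,A_\pm)}{\ell_x}+\frac{E(A_\pm,B_\pm)}{\ell_0}+\frac{E(B_\pm,y)}{\ell_y}\right]
=\frac{E(x,y)}{L}+\frac{h_+h_-}{H^2}\left[\frac{E(A_-,A_+)}{\ell_x}+\frac{E(B_-,B_+)}{\ell_y}\right].
\end{equation}
Indeed, the three terms on the left pair the increments of $g$ with $e\pm(h_\pm/\ell_x)\nu$, with $e$, and with $e\mp(h_\pm/\ell_y)\nu$. The $e$-parts telescope to $E(x,y)/L$. In the $\nu$-parts, $g(x)$ and $g(y)$ cancel. What remains is the last term of \eqref{eq:truss}, because $A_+-A_-=B_+-B_-=H\nu$.

By \eqref{eq:E}, the left side of \eqref{eq:truss} is nonpositive, and each cross bar has $E\ge-(\Lambda-\lambda)H^2$. Hence
\[
\frac{E(x,y)}{L}\le(\Lambda-\lambda)h_+h_-\Big(\frac1{\ell_x}+\frac1{\ell_y}\Big)\le(\Lambda-\lambda)\frac{H^2}{4}\frac{L}{\ell_x\ell_y}.
\]
Letting $H\downarrow2R$ proves \eqref{eq:product}. The last assertion follows from Gronwall's inequality.
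\end{IEEEproof}

The next construction shows that the leading constant in \eqref{eq:product} cannot be improved.

\begin{Theorem}[Distant bistability]\label{th:sharp}
Let $\Fu$ be the solid ellipsoid centered at $0$ with semi-axes $0<r_1\le\dots\le r_n$ along the coordinate axes, and put $R=r_2$. Suppose that $L_+\ge L_->R$ and
\begin{equation}\label{eq:kap}
\kappa\ge1+\frac{L_+L_-}{R^2}+\frac{2L_+}{L_-}.
\end{equation}
Then there is an autonomous Lipschitz field satisfying Assumption~\ref{as:main} with $N=|\cdot|$, for which $L_+e_1$ and $-L_-e_1$ are locally exponentially stable equilibria. The field is odd if $L_+=L_-$. Consequently,
\begin{equation}\label{eq:euclid}
\sqrt{\kappa-3}-1\le\theta_{|\cdot|}(\kappa)\le\sqrt{\kappa+3}\qquad(\kappa>4).
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Write $x=(t,z)\in\R\times\R^{n-1}$ and define the Lipschitz function
\begin{equation}\label{eq:chi}
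\chi(t,z)=\sgn(t)\min\{(R-|z|)_+,\ R|t|/r_1\}.
\end{equation}
The double cone $|t|/r_1+|z|/R\le1$ lies in $\Fu$. Outside $\Fu$ we therefore have $\chi=\sgn(t)(R-|z|)_+$, so that $\partial_t\chi=0$ and $|\nabla_z\chi|\le1$ almost everywhere there. With $K=\lambda L_+L_-/R^2$ and $s_\pm=R/L_\pm$, put
\[
f(t,z)=-\lambda x+\big(\lambda(L_+-L_-)-Ks_\pm^2t+2Ks_\pm\chi(t,z),\ -Kz\big)\qquad\text{for }\pm t\ge0.
\]
The two formulas agree at $t=0$, so $f$ is globally Lipschitz. Since $KR^2/L_\pm=\lambda L_\mp$, it vanishes at $(\pm L_\pm,0)$.

Almost everywhere outside $\Fu$,
\[
Df=-\lambda I-KQ,\qquad Q=\begin{pmatrix}s^2&2sb^\top\\0&I\end{pmatrix},\qquad s\in\{s_+,s_-\},\quad|b|\le1.
\]
For $v=(v_1,v')$ we have
\[
\ip{Qv}{v}\ge(s|v_1|-|v'|)^2\ge0,\qquad |Qv|^2\le(s^4+4s^2+1)|v|^2\le(1+2s^2)^2|v|^2.
\]
Thus $f$ contracts at rate $\lambda$ outside $\Fu$, and $\|Df\|\le\lambda+K(1+2s_-^2)\le\kappa\lambda$ there by \eqref{eq:kap}. Both equilibria lie outside $\Fu$, so they are locally exponentially stable by Lemma~\ref{le:seg}.

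The equilibria are periodic patterns with clearances $L_\pm-r_1$. Taking a ball and $L_\pm=\sqrt{\kappa-3}\,R$ gives the lower bound in \eqref{eq:euclid}. The upper bound follows from Theorem~\ref{th:product} and Lemma~\ref{le:pattern}.
\end{IEEEproof}

\begin{Remark}
With equality in \eqref{eq:kap} and $L_-/R\to\infty$, the product of the two clearances is $(1+o(1))\kappa R^2$, whatever the ratio $L_+/L_-$. At the other extreme, $L_-=2R$ and $L_+=(\kappa-1)R/3$ are admissible for $\kappa\ge7$. The linear order in \cite{Monmarche} is therefore necessary when only one of the two points is kept away from the funnel. It is also necessary for $n=1$. The continuous odd field with slope $\Lambda$ on $[-R,R]$ and slope $-\lambda$ elsewhere has stable equilibria at $\pm(\kappa+1)R$.
\end{Remark}

\section{Critical Inflation for an Arbitrary Norm}
Identity \eqref{eq:truss} relies on the linearity of the gradient of $|v|^2$. For a general norm, possibly nonsmooth, we instead modify the distance so that it measures the length of a zigzag path. Scaling $N$ does not affect Assumption~\ref{as:main}, so we normalize
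\[
\min_{|v|=1}N(v)=1,\qquad a:=\max_{|v|=1}N(v).
\]

\begin{Definition}[Detour modulus]
Let $G(v,w)=\frac12[N(v+w)+N(v-w)]$. The \emph{detour modulus} of $N$ is
\begin{equation}\label{eq:omega}
\omega_N(s)=\max_{|e|=1}\ \min_{w\perp e,\ |w|=s}\big[G(e,w)-N(e)\big],\qquad s\ge0.
\end{equation}
\end{Definition}

The bracket is half the excess length of the path from $-e$ to $e$ through $w$. We take the best side on which to pass and the worst direction of travel. The function $\omega_N$ is continuous, and
\begin{equation}\label{eq:props}
\omega_N(ts)\le t\,\omega_N(s)\quad(0\le t\le1),\qquad \sqrt{1+s^2}-1\le\omega_N(s)\le as.
\end{equation}
These follow, respectively, from convexity, from a choice of $e$ with $N(e)=1$, and from the triangle inequality. Hence $\omega_N$ is an increasing bijection of $[0,\infty)$, and
\begin{equation}\label{eq:sigma}
\sigma:=\omega_N^{-1}(1/\kappa)\qquad\text{satisfies}\qquad\frac1{a\kappa}\le\sigma\le\sqrt{3/\kappa}.
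\end{equation}

\begin{Theorem}[Critical inflation]\label{th:norm}
Let $N$ be any norm on $\R^n$, $n\ge2$, normalized as above, and let the funnel sections be Euclidean balls of radius $R$.
\begin{enumerate}[i)]
\item Under Assumption~\ref{as:main}, any two trajectories with the same selection and with clearance $176R/\sigma$ on $[\phi_0,\phi_1]$ satisfy
\[
N\big(y(\phi_1)-x(\phi_1)\big)\le\tfrac{17}{16}\,e^{-\lambda(\phi_1-\phi_0)/3}\,N\big(y(\phi_0)-x(\phi_0)\big).
\]
\item If $\kappa\ge6$ and $8na^2\sigma<1$, some odd autonomous Lipschitz field satisfies Assumption~\ref{as:main} with $\Fu=R\B$ and has two locally exponentially stable equilibria at distance at least $R/(8na^2\sigma)$ from the origin.
\end{enumerate}
Consequently, for $\kappa\ge6$,
\begin{equation}\label{eq:main}
\frac{1}{8na^2\,\omega_N^{-1}(1/\kappa)}-1\ \le\ \theta_N(\kappa)\ \le\ \frac{176}{\omega_N^{-1}(1/\kappa)}.
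\end{equation}
\end{Theorem}

\begin{IEEEproof}
There are five steps. The first constructs the modified distance, the second places two zigzag paths around the funnel, and the third combines them to prove i). The fourth translates the modulus into a property of the dual ball, from which the fifth builds the example in ii).

\emph{\textbf{Step 1:}} Put $s=\sigma/16\le1$, $\eta=1/(16\kappa)$ and $k=2\eta/s$. By \eqref{eq:props}, $\omega_N(s)\le\eta$. Define
\[
\Gamma(v,z)=\min_{w\in\R^n}\{G(v,w)+k|w-z|\},\qquad W(v)=\min\{\Gamma(v,z):z\perp v,\ |z|=s|v|\}.
\]
The function $\Gamma$ is jointly convex, $a$-Lipschitz in $v$ and $k$-Lipschitz in $z$. We have $G(v,w)\ge N(v)$ for all $w$. Testing with $w=z$ and using \eqref{eq:omega} gives
\begin{equation}\label{eq:W}
N(v)\le W(v)\le N(v)+\eta|v|\le\tfrac{17}{16}N(v).
\end{equation}
Fix $v\ne0$, and let $z$ and $w$ attain the two minima. By \eqref{eq:W}, $k|w-z|\le\eta|v|$, that is, $|w-z|\le s|v|/2$. If $w_\perp$ is the component of $w$ orthogonal to $v$, then
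\begin{equation}\label{eq:w}
|w|\le\tfrac32s|v|,\qquad|w_\perp|\ge\tfrac12s|v|.
\end{equation}

We next bound the derivative of $W$. Given $v'$, identify a plane through $0$ containing $v$ and $v'$ with $\mathbb C$. Let $T$ be multiplication by $\zeta=v'/v$ on this plane and by $|\zeta|$ on its orthogonal complement. Then $Tz\perp v'$, $|Tz|=s|v'|$ and $|Tz-z|\le|\zeta-1||z|=s|v'-v|$. Hence
\[
W(v')\le\Gamma(v',z)+2\eta|v'-v|,
\]
with equality at $v'=v$. Thus $W$ is Lipschitz. Since the directional derivative of $\Gamma$ is the support function of $\partial\Gamma$, the upper directional derivative of $W$ satisfies
\begin{equation}\label{eq:dini}
D^+W(v;\xi)\le\max_{(p,q)\in\partial\Gamma(v,z)}\ip{p}{\xi}+2\eta|\xi|.
\end{equation}
For $(p,q)\in\partial\Gamma(v,z)$ and any $(v',w')$,
\[
G(v',w')-G(v,w)\ge\Gamma(v',z+w'-w)-\Gamma(v,z)\ge\ip{p}{v'-v}+\ip{q}{w'-w}.
\]
Taking $(v',w')=(v+h/2,\,w\pm h/2)$ with arbitrary $h\in\R^n$, and using the Lipschitz bound in $z$, we obtain
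\begin{equation}\label{eq:pq}
p\pm q\in\partial N(v\pm w),\qquad|q|\le k.
\end{equation}

\emph{\textbf{Step 2:}} Let $x\ne y$ be at distance at least $d=176R/\sigma=11R/s$ from the ball $\Fu$. Put $v=y-x$ and take $z,w$ as in Step~1. To a piece $[c-\tau v,c+\tau v]$ of $[x,y]$ attach the parallelogram with vertices $c\pm\tau v$ and $c\pm\tau w$. We claim that $[x,y]$ has a finite partition such that all sides of all the parallelograms miss $\Fu$.

If $[x,y]$ misses $\Fu$, any sufficiently fine partition works. Otherwise choose $c\in[x,y]\cap\Fu$ and $\tau=d/|v|$. This piece lies in $[x,y]$. By \eqref{eq:w}, the lines carrying the four sides are at distance
\[
\frac{\tau|v||w_\perp|}{|v\pm w|}\ge\frac{d\,s/2}{1+3s/2}\ge\frac{d\,s}{5}>2R
\]
from $c$, while $\Fu\subset c+2R\B$. The rest of $[x,y]$ is at distance at least $d>2R$ from $c$, and we partition it finely. This proves the claim.

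\emph{\textbf{Step 3:}} Fix $(p,q)\in\partial\Gamma(v,z)$. Orient the sides of each parallelogram from $c-\tau v$ towards $c+\tau v$. Two of them equal $\tau(v+w)$ and two equal $\tau(v-w)$. Apply \eqref{eq:seg} to them with $j=p+q$ and $j=p-q$, respectively. Half the sum of the four inequalities is
\[
\ip{p}{f(c+\tau v)-f(c-\tau v)}+\ip{q}{f(c+\tau w)-f(c-\tau w)}\le-2\tau\lambda G(v,w).
\]
By \eqref{eq:lip}, \eqref{eq:w} and \eqref{eq:pq}, the second term has modulus at most $2\tau\cdot\frac\pi2\Lambda k|w|\le2\tau\cdot\frac{3\pi}2\Lambda\eta|v|$. The numbers $2\tau$ add up to one over the partition, so
\[
\ip{p}{f(y)-f(x)}\le-\lambda N(v)+\tfrac{3\pi}{2}\Lambda\eta|v|.
\]
Insert this in \eqref{eq:dini}, and use \eqref{eq:lip}, $\Lambda\eta=\lambda/16$ and $|v|\le N(v)$. The result is
\[
D^+W\big(v;f(y)-f(x)\big)\le-\Big(1-\frac{5\pi}{32}\Big)\lambda N(v)\le-\frac\lambda2N(v)\le-\frac\lambda3W(v).
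\]
Two distinct trajectories with the same selection never meet, and $W(y-x)$ is absolutely continuous along them. Gronwall's inequality and \eqref{eq:W} give i).

\emph{\textbf{Step 4:}} For ii), we now set $s=4a\sigma$ and $\eta=4a/\kappa$. By \eqref{eq:props}, $\omega_N(s)\ge\eta$. Thus there is $e$ with $|e|=1$ such that $G(e,w)\ge N(e)+\eta$ for all $w\perp e$ with $|w|=s$.

Let $B^*=\{j:\ip{j}{\cdot}\le N\}$ be the dual ball, and call $N(e)-\ip{j}{e}\ge0$ the \emph{depth} of $j\in B^*$. Let $\mathcal C$ be the orthogonal projection onto $e^\perp$ of the cap of points of depth at most $\eta$. We claim that the compact convex set $\mathcal C$ has width at least $\eta/s$ in every direction of $e^\perp$.

Given $w$ as above, choose $j_\pm\in\partial N(e\pm w)$ and let $\delta$ be the sum of their depths. Then
\[
\ip{j_+-j_-}{w}=2G(e,w)-2N(e)+\delta\ge2\eta+\delta.
\]
Take $j_0\in\partial N(e)$, which has depth zero, and put $\mu=\eta/(\eta+\delta)$. The points $(1-\mu)j_0+\mu j_\pm$ lie in the cap, and their difference pairs with $w$ to at least $\mu(2\eta+\delta)\ge\eta$. This proves the claim.

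By a classical inequality of Minkowski \cite{Schneider}, the distance from the centroid of a convex body in $\R^{n-1}$ to a supporting hyperplane is at least $1/n$ of the width in the normal direction. Hence $\mathcal C$ contains a ball of $e^\perp$ with some center $q_0$ and radius $b=\eta/(ns)$.

Define the linear form $\psi(v)=N(e)\ip{e}{v}+\ip{q_0}{v}$. Write $v=v_1e+v'$ with $v'\perp e$, and choose $j$ in the cap projecting to $q_0+bv'/|v'|$, or to $q_0$ if $v'=0$. Then $N(v)\ge\ip{j}{v}\ge\psi(v)-\eta|v_1|+b|v'|$. Applying this to $-v$ as well gives
\begin{equation}\label{eq:psi}
|\psi(v)|+b|v'|\le N(v)+\eta|v|.
\end{equation}

\emph{\textbf{Step 5:}} Write $x=te+z$ with $z\perp e$, and let $\chi$ be given by \eqref{eq:chi} with $r_1=R$. With $K=\lambda/\eta$, define the odd Lipschitz field
\[
f(x)=-(2\lambda+K)x+\frac{K}{N(e)}\big[\psi(x)+b\,\chi(t,z)\big]e.
\]
Almost everywhere outside $R\B$ we have $|D\chi\,v|\le|v'|$. For $j\in\partial N(v)$ we have $\ip{j}{v}=N(v)$ and $|\ip{j}{e}|\le N(e)$. Since also $N(e)\ge1$, \eqref{eq:psi} yields
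\[
\ip{j}{Df\,v}\le-(2\lambda+K)N(v)+K(1+\eta)N(v)=-\lambda N(v),
\]
\[
\|Df\|\le2\lambda+K(1+a+\eta)\le\lambda\Big(3+\frac{2a}\eta\Big)=\lambda\Big(3+\frac\kappa2\Big)\le\kappa\lambda.
\]
For $t\ge R$ we have $f(te)=(-2\lambda t+KbR/N(e))e$. This vanishes at
\[
t=L:=\frac{R}{2nsN(e)}\ge\frac{R}{8na^2\sigma}>R.
\]
The equilibria $\pm Le$ are locally exponentially stable by Lemma~\ref{le:seg}, which proves ii).

The upper bound in \eqref{eq:main} follows from i) and Lemma~\ref{le:pattern}. The lower bound follows from ii), and it is trivial if $8na^2\sigma\ge1$.
\end{IEEEproof}

We say that the unit ball of $N$ has a \emph{vertex} if $\partial N(e)$ has dimension $n-1$ for some $e\ne0$. Every polyhedral norm has one.

\begin{Corollary}\label{co:orders}
Fix $n\ge2$ and $N$, and let $\kappa\to\infty$. With constants depending on $n$ and $N$:
\begin{enumerate}[i)]
\item $c\sqrt\kappa\le\theta_N(\kappa)\le C\kappa$ for every norm;
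\item $\theta_N(\kappa)\asymp\kappa^{1/\min(p,2)}$ for the $\ell^p$ norm with $1\le p<\infty$;
\item $\theta_N(\kappa)\asymp\kappa$ if the unit ball has a vertex, and $\theta_N(\kappa)=o(\kappa)$ otherwise.
\end{enumerate}
\end{Corollary}

\begin{IEEEproof}
By \eqref{eq:sigma} and \eqref{eq:main}, $\sigma\to0$ and $\theta_N\asymp1/\sigma$, and i) follows.

For $p\le2$, Clarkson's inequality $\|e+w\|_p^p+\|e-w\|_p^p\le2\|e\|_p^p+2\|w\|_p^p$ gives $G(e,w)\le(N(e)^p+N(w)^p)^{1/p}$. Equality holds for $e=e_1$ and all $w\perp e_1$, so $\omega_N(s)\asymp s^p$ as $s\to0$. For $p\ge2$ the norm is $C^2$ away from $0$. Then $\omega_N(s)=O(s^2)$, and \eqref{eq:props} gives the matching lower bound. This proves ii).

For iii), let $h_s(e)$ be the inner minimum in \eqref{eq:omega} divided by $s$. It is continuous in $e$. As $s\downarrow0$, it decreases to half the least width of $\partial N(e)$ in the directions of $e^\perp$. If there is a vertex, $\omega_N(s)/s$ is therefore bounded away from zero. Otherwise $h_s\to0$ pointwise, and uniformly by Dini's theorem. Finally, $1/\sigma=\kappa\,\omega_N(\sigma)/\sigma$.
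\end{IEEEproof}

\section{State-Dependent Finsler Structures}
The metrics in \cite{Forni,Qian} may vary with the state. Let $F(x,v)$ be a Finsler structure on $\R^n$: it is $C^\infty$ for $v\ne0$ and positively homogeneous in $v$, and the Hessian of $F^2$ in $v$ is positive definite. Assume that $|v|\le F(x,v)\le a|v|$ for some constant $a$, and let $d_F$ be the induced, possibly asymmetric, distance.

\begin{Theorem}[Smooth Finsler structures]\label{th:finsler}
For every such $F$ and every compact $D\subset\R^n$, $n\ge2$, there is a constant $C_0$ with the following property. Let the funnel sections be balls of radius $R$, let $\Lambda=\kappa\lambda\ge\lambda>0$, and suppose that for all $(\phi,u)$:
\begin{enumerate}[i)]
\item outside $\Fu(\phi)$, the field is $C^1$ in $x$, $\|D_xf\|\le\Lambda$, and
\begin{equation}\label{eq:FL}
\ip{F_x(x,v)}{f}+\ip{F_v(x,v)}{D_xf\,v}\le-\lambda F(x,v)\qquad(v\ne0);
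\end{equation}
\item $|f|\le\Lambda$ on $D\setminus\Fu(\phi)$.
\end{enumerate}
Then any two trajectories in $D$ with the same selection and with clearance $C_0\sqrt\kappa\,R$ on $[\phi_0,\phi_1]$ satisfy
\[
d_F\big(x(\phi_1),y(\phi_1)\big)\le e^{-\lambda(\phi_1-\phi_0)/2}\,d_F\big(x(\phi_0),y(\phi_0)\big).
\]
\end{Theorem}

\begin{IEEEproof}
Below, $C$ denotes constants depending only on $F$ and $D$, and $\theta$ is large in terms of them. Fix $(\phi,u)$ and distinct $x,y\in D$ at distance at least $d=\theta R$ from $\Fu$. We bound the derivative of $d_F$ along a geodesic, push the geodesic off the funnel in two opposite directions, and average.

\emph{\textbf{Step 1:}} By the Hopf--Rinow theorem \cite{Bao}, there is a minimizing geodesic $\gamma:[0,T]\to\R^n$ from $x$ to $y$. We parametrize it by Euclidean arc length. Then $T\le d_F(x,y)\le C$, so $\gamma$ stays in a fixed compact set and the geodesic equation gives $|\ddot\gamma|\le C$. Minimality gives $|t-t'|\le a|\gamma(t)-\gamma(t')|$.

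Put $p=F_v(\gamma,\dot\gamma)$ and $q=F_x(\gamma,\dot\gamma)$, so that $\dot p=q$. By the first variation formula, the upper derivative of $d_F$ at $(x,y)$ in the direction $(f(x),f(y))$ is at most
\begin{equation}\label{eq:I}
I:=\ip{p(T)}{f(y)}-\ip{p(0)}{f(x)}=\int_0^T\big(\ip{q}{g}+\ip{p}{\dot g}\big)\,dt.
\end{equation}
Here $g$ is any $C^1$ function with $g(0)=f(x)$ and $g(T)=f(y)$. If $\gamma$ misses $\Fu$, the choice $g=f\circ\gamma$ and \eqref{eq:FL} give $I\le-\lambda d_F(x,y)$.

\emph{\textbf{Step 2:}} Suppose that $\gamma(t_0)\in\Fu$. Then $J=[t_0-d,t_0+d]\subset[0,T]$, so $d\le C$ and $R\le C/\theta$. Fix a smooth function $\varrho:\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Take a unit vector $\nu\perp\dot\gamma(t_0)$ and set
\[
\xi(t)=3R\,\varrho\big((t-t_0)/d\big),\qquad\gamma_\pm=\gamma\pm\xi\nu.
\]
If $|t-t_0|>5aR$, then $|\gamma_\pm(t)-\gamma(t_0)|>5R-3R=2R$. If $|t-t_0|\le5aR$ and $\theta$ is large, then $\xi(t)=3R$ and
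\[
|\ip{\nu}{\gamma_\pm(t)-\gamma(t_0)}|\ge3R-CR^2>2R.
\]
Thus both curves join $x$ to $y$ and miss $\Fu$. Moreover, $|\xi|+|\dot\xi|\le C/\theta$ and $|\ddot\xi|\le C/(\theta d)$. In particular, $\dot\gamma_\pm$ stays near the unit sphere, where $F$ is smooth.

\emph{\textbf{Step 3:}} Let $p_\pm,q_\pm,f_\pm$ be $F_v,F_x,f$ evaluated along $\gamma_\pm$. A bar denotes the half-sum of such a pair and a tilde the half-difference. The functions $\bar p-p$, $\bar q-q$, $\tilde p$, $\tilde q$ and $\tilde f$ vanish outside the interior of $J$. Taylor's formula and the identity $\dot p_\pm=F_{vx}\dot\gamma_\pm+F_{vv}\ddot\gamma_\pm$ give
\[
|\bar p-p|+|\bar q-q|\le\frac{C}{\theta^2},\qquad|\tilde q|+|\dot{\tilde p}|\le\frac{C}{\theta d}.
\]
Conditions i), ii) and \eqref{eq:lip} give $|\bar f|+|\dot{\bar f}|\le C\Lambda$ and $|\tilde f|\le C\Lambda d/\theta$.

Integrate \eqref{eq:FL} along $\gamma_+$ and $\gamma_-$, whose $F$-lengths are at least $d_F(x,y)$, and average. Using \eqref{eq:I} with $g=\bar f$ and integrating $\ip{\tilde p}{\dot{\tilde f}}$ by parts, we get
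\[
-\lambda d_F(x,y)\ \ge\ I+\int_J\Big(\ip{\bar q-q}{\bar f}+\ip{\bar p-p}{\dot{\bar f}}+\ip{\tilde q-\dot{\tilde p}}{\tilde f}\Big)dt\ \ge\ I-\frac{C\Lambda d}{\theta^2}.
\]
Since $d\le d_F(x,y)$, it follows that $I\le-\lambda(1-C\kappa/\theta^2)d_F(x,y)$. Take $\theta=C_0\sqrt\kappa$ with $C_0$ large and apply Gronwall's inequality.
\end{IEEEproof}

\begin{Remark}
The proof of Lemma~\ref{le:pattern} now applies to Rf-solutions contained in $D$. The exponent $1/2$ cannot be lowered, even for $F(x,v)=|v|$ and $D=\frac12\B$. Take the odd field of Theorem~\ref{th:sharp} with $\Fu=R\B$, $R=1/(2\sqrt\kappa)$ and $L_\pm=\sqrt{\kappa-3}\,R$. It satisfies $|f(x)|\le\frac\pi2\Lambda|x|$ outside $R\B$ by \eqref{eq:lip}. A fine mollification satisfies i) and ii) with the funnel $2R\B$. It still points inward on small spheres about $\pm L_\pm e_1$, and so it keeps an equilibrium near each of these points.
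\end{Remark}

\section{Application to Tracking with an Unmodeled Zone}
High-gain feedback, such as the gait controllers discussed in \cite[Sec.~V]{Qian}, tends to produce error dynamics with fast and slow directions, and hence a large $\kappa$. When these dynamics are odd, Theorem~\ref{th:product} yields an attracting funnel, as in \cite[Lemma~6]{Qian}, with invariance now a conclusion.

Consider, in the time coordinate,
\begin{equation}\label{eq:track}
\frac{dx}{dt}\in g(\phi,x)+\beta\B,\qquad\frac{d\phi}{dt}\in[m,M].
\end{equation}
Here $x$ is the tracking error, $\beta\ge0$ bounds a disturbance, and the phase speed is uncertain. Let $g$ be continuous, periodic in $\phi$, uniformly Lipschitz and odd in $x$. Suppose that it satisfies Assumption~\ref{as:main} with $N=|\cdot|$ and $\Fu=R\B$. Inside $R\B$ it is otherwise unknown, and it may be arbitrarily strongly expanding.

\begin{Corollary}\label{co:track}
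Under these assumptions, for $n\ge2$, the ball $\rho\B$ with
\[
\rho=\max\big\{(1+\sqrt{2\kappa+2})R,\ 2\beta/\lambda\big\}
\]
is strongly forward invariant for \eqref{eq:track}, and the distance to it decays at least at rate $\lambda/2$. If $\beta=0$, then
\[
\limsup_{t\to\infty}|x(t)|\le(1+\sqrt{\kappa+3})R.
\]
For $\kappa>4$, the last bound cannot be replaced by a number below $\sqrt{\kappa-3}\,R$.
\end{Corollary}

\begin{IEEEproof}
Apply \eqref{eq:product} to the pair $(-x,x)$. For $r=|x|>3R$, oddness gives
\[
\frac{dr}{dt}\le-\lambda\Big(1-\frac{(\kappa-1)R^2}{(r-R)^2-4R^2}\Big)r+\beta.
\]
For $r>\rho$ the right side is at most $-\frac\lambda2(r-\rho)$. For $\beta=0$ it is negative and decreasing in $r$ when $r>(1+\sqrt{\kappa+3})R$. The odd field of Theorem~\ref{th:sharp} proves the last assertion.
\end{IEEEproof}

For example, let $\kappa=10^4$ and $\beta=0$. The worst ultimate error lies between $99.9R$ and $101.1R$. Integration along a ray gives $(\kappa+1)R=10001R$, and only if the Jacobian bound also holds inside the zone.

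The norm of the certificate matters. In the plane, take $\chi$ from \eqref{eq:chi} with $r_1=R$ and put
\[
g(x)=-\lambda x+K\big(\chi(x_1,x_2),\,-x_2\big),\qquad K=(\Lambda-\lambda)/\sqrt2.
\]
Outside $R\B$, the column-sum formula shows that the $\ell^1$ logarithmic norm of $Dg$ is $-\lambda$, and $\|Dg\|\le\lambda+\sqrt2K=\Lambda$. For $\kappa=10^4$, this odd field has stable equilibria at distance $KR/\lambda>7000R$ from the origin.

\section{Conclusion}
In dimension at least two, contraction and a Jacobian bound outside a funnel force uniqueness of the periodic pattern outside an inflated funnel, without any invariance. For ball-shaped funnels, the critical inflation has the order $1/\omega_N^{-1}(1/\kappa)$. This ranges from $\sqrt\kappa$ for the Euclidean norm to $\kappa$ for polyhedral norms, and the bistable examples rule out any smaller order. Three questions are left open: i) the best dependence of the constants in \eqref{eq:main} on the norm and the dimension; ii) the critical inflation for nonsmooth state-dependent structures; and iii) the case where contraction holds only in the weak sense, for some rather than all selections.

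\end{document}
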